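# Worst-Case Optimal Energy Packets for Bilateral Peer-to-Peer Trading via Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilateral peer-to-peer (P2P) energy market becomes an assignment game once offers and demands are cut into packets that are matched one to one. We study how much welfare this must cost, in the worst case over bids, compared with perfectly divisible trade. Surpluses are linear in energy, there are no network constraints, and quantities lie in $[1,\rho]$. For $\rho\ge\sqrt2$ and integer $m\ge1$, using packets of size $1/m$ and one remainder packet loses a fraction of exactly $(\sqrt{m+1}-\sqrt m)^2$ in the worst case. Over markets of arbitrary size, no mechanism attains this guarantee with fewer contracts for any quantity, even if it sees the bids. We then let the operator tailor at most $k$ packets per participant to all $N$ quantities, but not to the bids. For fixed $\rho>1$ and large $k$, there is a sharp threshold at $N\sim2\log k/\log\log k$. Below it, the loss can always be made zero, even for incommensurable quantities. Above it, the optimal worst-case loss is $(1+o(1))\rho/(4k)$, so tailoring gains nothing to first order.

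## I. Introduction

Peer-to-peer energy markets let prosumers trade through bilateral contracts. Raja and Grammatico [1] model such a market as an assignment game, so that stable prices exist [2] and can be negotiated in a distributed way. In their *single-contract* market, each participant has at most one partner, and a pair trades the smaller of its two quantities. In their *multi-contract* market, quantities are first cut into equal packets, each represented by its own agent. They observe that finer granulation lets more energy be traded but enlarges the game, and they leave the packet size to the operator.

The single-contract value function also allows *unequal* packets to be matched. The two markets are therefore members of a larger family, which raises a design question: given a limit on the number of packets, how should the energy be cut, and how much welfare must be lost?

The benchmark for divisible trade is the transportation game [3]. With rational quantities, it reduces to an assignment problem by splitting into equal atoms, whose number depends on the denominators; see, e.g., [4]. Transport with a limited number of partners is treated algorithmically in [5]. In the energy literature, the experiments in [6] show that few contracts capture most gains from trade, and [7] bounds the revenue lost to a uniform bid increment by rounding down. The closest approximation results that we know concern a different problem, budgeted allocation. There, the natural linear program has integrality gap $1-\beta/4$ when bids are at most a fraction $\beta$ of budgets [8], [9]. The number $2\sqrt2-2$, which is our efficiency for $m=1$, appears as a bound on an integrality gap in [10]. We are not aware of earlier work that determines the best trade-off between packets and welfare. Table I summarizes the comparison.

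**Table I. Granulations for quantities in $[1,\rho]$, with $\rho\ge2$**

| Granulation | Packets for quantity $q$ | Worst-case loss |
|---|---|---|
| Single contract [1] | $1$ | $1-1/\rho$ (Remark 2) |
| Equal packets [1], remainders left to the grid | $\lfloor mq\rfloor$ | $1/(m+1)$ (Remark 2) |
| Equal atoms [4] | depends on denominators | $0$, rational data only |
| Remainder rule (Theorem 2) | $\lceil mq\rceil$ | $(\sqrt{m+1}-\sqrt m)^2$ |
| Tailored packets (Theorem 3) | at most $2N(N/4)^{N/2}$ | $0$, all real data |

*Contribution:* For linear surpluses and without network constraints, we prove the following.

- The loss of any granulation is at most the largest total variation distance between a buyer's and a seller's packet profile. The bound is tight in replicated markets (Section III-B).
- For $\rho\ge\sqrt2$, we find the exact worst-case loss of equal packets with one remainder. For this guarantee, the rule uses the fewest possible contracts at every quantity simultaneously (Section III-C).
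- Every market has a granulation that is lossless for all bids, with a number of packets bounded in terms of $N$ alone (Section IV-A).
- For fixed $\rho>1$ and large $k$, a market of $(2+o(1))\log k/\log\log k$ participants can already force, to first order, the loss of an arbitrarily large one. The constant $2$ is optimal (Section IV-A).

The proofs are self-contained apart from classical facts. The one exception is a refinement of the threshold, Theorem 4(iii), which uses a theorem from the preprint [11].

*Notation and definitions:* For a vector $z$ and an index set $I$, let $z(I):=\sum_{v\in I}z_v$. Logarithms are natural and $\mathbf 1$ is the all-ones vector. For $\mu>0$, let

$$\gamma(\mu):=(\sqrt{\mu+1}-\sqrt\mu)^2\in\Big(\frac1{4\mu+2},\frac1{4\mu+1}\Big).$$

The inequality of arithmetic and geometric means gives, for all $r>0$,

$$2\mu+1-\mu r-\frac{\mu+1}{r}\le\gamma(\mu),\quad\text{with equality at }r=\sqrt{1+1/\mu}.\tag{1}$$

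For $k\ge1$, let $R(k)\ge4$ be the solution of $(R/4)^{R/2}=k$. Then $R(k)\sim2\log k/\log\log k$.

## II. Background on Assignment Games and Transportation Games

### A. Assignment games

An assignment game has two finite sets of agents and a nonnegative value for each pair of agents from opposite sides. The value of a coalition is the largest total value of a matching inside it.

**Definition 1 (Core).** A *core payoff* is a nonnegative payoff vector that sums to the value of the grand coalition and gives each pair, in total, at least its value. □

Every assignment game has a core payoff [2].

### B. Transportation games

Let $\mathcal B$ and $\mathcal S$ be the sets of buyers and sellers, with $N$ participants in total. Participant $v$ demands or offers a quantity $q_v>0$. Each unit traded between $i\in\mathcal B$ and $j\in\mathcal S$ generates a surplus $w_{ij}\ge0$.

**Definition 2 (Divisible welfare).** A *plan* is a matrix $x\ge0$ with $\sum_jx_{ij}\le q_i$ for all buyers and $\sum_ix_{ij}\le q_j$ for all sellers. Its welfare is $\sum_{i,j}w_{ij}x_{ij}$. We write $W(w)$ for the largest welfare of a plan. □

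The transportation game gives each coalition the divisible welfare of its own submarket.

## III. P2P Market with Unequal Packets

### A. Modelling

In [1], $w_{ij}=\max\{0,\alpha_{ij}p_i-c_j\}$, where $p_i$ is a base bid, $c_j$ an asking price and $\alpha_{ij}$ a preference factor. The preference factors are free, so every nonnegative matrix arises up to a positive scale factor, which does not affect welfare ratios. We therefore identify the bids with a matrix $w\ge0$.

**Definition 3 (Granulation).** A *granulation* $\Gamma$ gives each participant $v$ finitely many packets with positive sizes that sum to $q_v$. The *packet game* is the assignment game in which a packet of size $a$ of buyer $i$ and a packet of size $b$ of seller $j$ have value $w_{ij}\min\{a,b\}$. If $A(w)$ is the value of its grand coalition, the *loss* of $\Gamma$ is

$$L(\Gamma):=\sup_{w\ge0,\;W(w)>0}\Big(1-\frac{A(w)}{W(w)}\Big).\qquad\square$$

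As in [1], energy that is not matched is traded with the grid. A matching of packets induces a plan, so $A(w)\le W(w)$. A participant with $k$ packets has at most $k$ partners.

For a core payoff $\pi$ of the packet game, let $\pi_v$ be the total payoff of the packets of $v$.

**Remark 1 (Stability).** Every coalition of participants receives under $\pi$ at least $1-L(\Gamma)$ times its divisible welfare. Indeed, it receives at least the value of its best packet matching, and we can apply Definition 3 with $w$ set to zero outside the coalition. □

### B. Packet profiles

Let $g_v(t)$ be the number of packets of $v$ with size greater than $t\ge0$. Since $\int_0^\infty g_v=q_v$, the *profile* $f_v:=g_v/q_v$ is a probability density. The total variation distance between two profiles is

$$\Delta_{ij}:=1-\int_0^\infty\min\{f_i(t),f_j(t)\}\,dt .$$

**Theorem 1 (Profile bound).** Let $\Gamma$ be any granulation.

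(i) For every $w$, every core payoff of the packet game satisfies

$$\frac{\pi_i}{q_i}+\frac{\pi_j}{q_j}\ge(1-\Delta_{ij})\,w_{ij}\qquad\text{for all }i\in\mathcal B,\ j\in\mathcal S.\tag{2}$$

Consequently, $L(\Gamma)\le\max_{i,j}\Delta_{ij}$.

(ii) Consider a market of $n_i$ copies of buyer $i$ and $n_j$ copies of seller $j$, each cut as in $\Gamma$. Its loss tends to $\Delta_{ij}$ as $n_iq_i/(n_jq_j)\to1$. □

All theorems are proved in the Appendix.

### C. The remainder rule

**Assumption 1 (Range of quantities).** All quantities lie in $[1,\rho]$, where $\rho>1$. □

**Definition 4 (Remainder rule).** For an integer $m\ge1$, the *remainder rule* cuts a quantity $q$ into $\lfloor mq\rfloor$ packets of size $1/m$ and one packet containing the rest, if any. It uses $\lceil mq\rceil$ packets. □

Each participant can apply this rule without knowing the other quantities or any bids. Nevertheless, a fully informed operator cannot attain its guarantee with fewer contracts.

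**Theorem 2 (Optimality of the remainder rule).** Let $\rho\ge\sqrt2$, and consider markets of arbitrary size that satisfy Assumption 1.

(i) The supremum of the loss of the remainder rule is $\gamma(m)$.

(ii) Let $q_0\in[1,\rho]$ and let $\kappa<\lceil mq_0\rceil$ be a nonnegative integer. There is a market with surpluses in $\{0,1\}$ in which every plan that gives each seller of quantity $q_0$ at most $\kappa$ partners has welfare less than $(1-\gamma(m))W(w)$. The same holds for buyers.

(iii) If every participant may have at most $k\ge\rho$ partners, the worst-case relative loss of the best such plan lies between $\gamma(k/\rho)$ and $\gamma(\lfloor k/\rho\rfloor)$. In particular, when $k/\rho$ is an integer, the remainder rule with $m=k/\rho$ is exactly optimal. □

**Remark 2 (Other rules).** Let $\rho\ge2$.

(a) Discarding the remainders has worst-case loss $1/(m+1)$. Each participant keeps at least a fraction $m/(m+1)$ of its quantity, and transportation problems with integer data have integer optima. A single pair with quantities just below $1+1/m$ shows tightness.

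(b) Cutting $q$ into $\lceil mq\rceil$ equal parts also has worst-case loss $1/(m+1)$. This follows from Theorem 1, because the profiles are uniform on intervals whose lengths range over $(1/(m+1),1/m]$.

(c) For $k\le\rho/2$, the optimal worst-case loss with $k$ packets is $1-k/\rho$. Cutting $q$ into $\lceil kq/\rho\rceil$ equal parts gives sizes in $[1,\rho/k]$, so Theorem 1 gives the upper bound. One seller of quantity $\rho$ facing $\lceil\rho\rceil$ buyers of quantity $1$ shows tightness. □

## IV. Granulation Tailored to the Market

### A. Lossless packets and a sharp threshold

Suppose now that the operator sees all quantities before cutting, but that the packets must serve for all bids. Equal packets cannot exhaust incommensurable quantities, whereas unequal packets can.

For example, take one buyer with demand $\sqrt2$ and two sellers with one unit each. Cut each seller's unit into $(\sqrt2-1,\,2-\sqrt2)$, and cut the demand into $(\sqrt2-1,\,\sqrt2-1,\,2-\sqrt2)$. The buyer can take everything from either seller and complete its demand from the other, so the loss is zero. Such a granulation always exists.

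**Theorem 3 (Lossless granulation).** For any $N\ge2$ positive real quantities, there is a granulation with $L(\Gamma)=0$ that uses at most $N$ distinct sizes and at most $2N(N/4)^{N/2}$ packets per participant. □

One might expect that a smaller number of tailored packets would still improve substantially on the remainder rule. In the worst case, it does not. Define

$$\ell_\rho(N,k):=\sup_q\ \inf_\Gamma\ L(\Gamma),$$

where the supremum is over markets with at most $N$ participants that satisfy Assumption 1, and the infimum is over granulations with at most $k$ packets per participant.

**Theorem 4 (Sharp threshold).** Fix $\rho>1$ and $\eta>0$. Let $k\to\infty$ and $R=R(k)$.

(i) For large $k$, $\ell_\rho(N,k)=0$ whenever $N\le R-3$.

(ii) Uniformly over $N\ge(1+\eta)R$,

$$\ell_\rho(N,k)=(1+o(1))\frac{\rho}{4k}.\tag{3}$$

(iii) There is a constant $C=C(\rho)$ such that (3) holds, with relative error $O(R^{-1/2})$, for all $N\ge R+CR^{0.525}\log R$.

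The lower bounds use only surpluses in $\{0,1\}$. They also hold for random granulations drawn independently of $w$, with $A(w)$ replaced by its expectation. □

### B. Technical discussion

Theorems 3 and 4(ii) show that, for every fixed $\rho>1$, lossless trading needs $N^{(1/2+o(1))N}$ packets per participant in the worst case. Part (iii) refines this to $(N/4)^{N/2}e^{o(N)}$. The difficulty comes from fixing the packets before the bids: an operator who knows $w$ can cut along an optimal plan, using at most $N$ packets per participant.

Several ingredients of the proofs are classical. Theorem 3 decomposes the quantity vector while preserving the signs of small integer forms, an idea familiar from Minkowski decompositions of polytopes [12] and from [13]. Theorem 4 uses zero-one systems that force very large ratios between coordinates. Such systems go back to Håstad [14] and Alon and Vũ [15], and Hong and Li [16, Sec. 6.7] build them from Hadamard blocks, as we do. We control errors along these systems by the telescoping argument of Hyers [17]. The step specific to our problem is that low loss forces a certain statistic of the packets to be almost additive in the quantities.

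The packet game is always an assignment game, so a negotiation method for such games, like that of [1], can be used to set its prices.

## V. Numerical Illustration

The simulations in [1] use quantities between 2 and 8 kWh, so $\rho=4$. Table II evaluates Theorem 2 and Remark 2 for this range. The entries are worst-case values computed from the formulas.

**Table II. Worst-case loss for quantities between 2 and 8 kWh**

| Packet size (kWh) | Packet limit $k$ | Equal packets only | Remainder rule (optimal) |
|---|---|---|---|
| 2 | 4 | 50.0% | 17.2% |
| 1 | 8 | 33.3% | 10.1% |
| 0.4 | 20 | 16.7% | 4.6% |
| 0.08 | 100 | 3.8% | 1.0% |

The single-contract market can lose 75%. To guarantee a loss of at most 5%, the rules of Remark 2(a) and (b) need $k=76$, whereas the remainder rule needs $k=20$. Since $\gamma(4.5)>0.05$, no mechanism achieves this with 18 contracts per participant.

## VI. Conclusion

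For linear surpluses and quantities in $[1,\rho]$ with $\rho\ge\sqrt2$, equal packets with one remainder attain their worst-case guarantee with the fewest possible contracts. For fixed $\rho$ and a large packet limit $k$, tailoring the packets to the quantities removes the loss below about $2\log k/\log\log k$ participants. Above that size, it gives no first-order improvement in the worst case.

We have not determined the loss inside the window left by Theorem 4, nor its exact large-market value for general non-integer $k/\rho$. Typical quantities and network constraints are also left for future work.

## Appendix

### A. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) Order the packets of each participant by decreasing size. For $r>0$, let $a_v(r)$ and $p_v(r)$ be the size and the payoff of packet number $\lceil rq_v\rceil$ of $v$. Set both to zero if there is no such packet. Then $\int_0^\infty p_v(r)\,dr=\pi_v/q_v$, and $a_v(r)>t$ if and only if $r\le f_v(t)$.

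The core inequalities and nonnegativity give

$$p_i(r)+p_j(r)\ge w_{ij}\min\{a_i(r),a_j(r)\}.$$

By Fubini's theorem,

$$\int_0^\infty\min\{a_i(r),a_j(r)\}\,dr=\int_0^\infty\min\{f_i(t),f_j(t)\}\,dt=1-\Delta_{ij},$$

which proves (2). Multiplying (2) by the entries $x_{ij}$ of an optimal plan and summing, we obtain

$$\big(1-\max_{i,j}\Delta_{ij}\big)W(w)\le\sum_v\pi_v=A(w).$$

(ii) Take $w\equiv1$, so that $W(w)=\min\{n_iq_i,n_jq_j\}$. In any matching, at most $\min\{n_ig_i(t),n_jg_j(t)\}$ pairs have both sizes greater than $t$. Hence

$$A(w)\le\int_0^\infty\min\{n_iq_if_i(t),\,n_jq_jf_j(t)\}\,dt.$$

After division by $W(w)$, the right side tends to $1-\Delta_{ij}$. Part (i) gives the opposite bound. ∎

**Lemma 1.** Under the remainder rule, the profiles of any two quantities that are at least $1$ have distance at most $\gamma(m)$. Equality holds for the quantities $1$ and $\sqrt{1+1/m}$. □

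*Proof.* Rescale so that full packets have size $1$. Write the two quantities as $a+\theta$ and $b+\theta'$, with integers $a,b\ge m$ and $0\le\theta\le\theta'<1$. The profiles are supported on $[0,1)$, where

$$f(t)=\frac{a+1_{\{t<\theta\}}}{a+\theta},\qquad \tilde f(t)=\frac{b+1_{\{t<\theta'\}}}{b+\theta'}.$$

Define

$$\Phi(\theta,\theta'):=(\theta'-\theta)\Big(\frac{m+1}{m+\theta'}-\frac m{m+\theta}\Big).$$

This equals the left side of (1) with $\mu=m$ and $r=(m+\theta')/(m+\theta)$. Hence $\Phi\le\gamma(m)$.

Let $c=\frac{b+1}{b+\theta'}-\frac a{a+\theta}$. On $[0,\theta)$, $[\theta,\theta')$ and $[\theta',1)$, the difference $\tilde f-f$ equals $c-\frac1{a+\theta}$, $c$ and $c-\frac1{b+\theta'}$, respectively. Its total integral is zero. A nonzero distance therefore equals $\int_U(\tilde f-f)$ for one of the following three sets $U$.

- For $U=[\theta,\theta')$, the integral is $(\theta'-\theta)c\le\Phi(\theta,\theta')$, because $c$ is nonincreasing in $a$ and in $b$.
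- For $U=[0,\theta')$, we have $\int_Uf\ge\theta'$, since $f$ is a nonincreasing density on $[0,1)$. Also $\tilde f\le\frac{m+1}{m+\theta'}$. The integral is thus at most $\Phi(0,\theta')$.
- For $U=[\theta,1)$, the integral equals $\int_0^\theta(f-\tilde f)$, which is at most $\Phi(0,\theta)$ by the same argument.

For $a=b=m$, $\theta=0$ and $m+\theta'=\sqrt{m(m+1)}$, the first integral equals $\gamma(m)$ by (1). ∎

*Proof of Theorem 2.* Part (i) follows from Lemma 1 and Theorem 1, since $\sqrt{1+1/m}\le\sqrt2\le\rho$.

For (ii), choose $y\in(0,\rho-1]$ with $y/q_0$ rational, and positive integers $H,n$ with $Hq_0=ny$. Take $n$ buyers of quantity $1+y$. Give each of them a private seller of quantity $1$, and add $H$ common sellers of quantity $q_0$. A buyer has surplus $1$ with its private seller and with every common seller, and surplus $0$ otherwise.

All demand can be served at surplus $1$, so $W(w)=n(1+y)$. If each common seller has at most $\kappa$ partners, then at most $H\kappa$ buyers obtain more than one unit at surplus $1$. The welfare is then at most $n+H\kappa y=n(1+\mu y^2)$, where $\mu=\kappa/q_0$. The relative loss is at least

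$$\frac{y(1-\mu y)}{1+y}=2\mu+1-\mu(1+y)-\frac{\mu+1}{1+y}.\tag{4}$$

The admissible values of $y$ are dense in $(0,\rho-1]$. The left side of (4) is strictly decreasing in $\mu$, and $\mu<m$. By (1), it exceeds $\gamma(m)$ when $y$ is close enough to $\sqrt{1+1/m}-1$. Exchanging the two sides proves the claim for buyers.

For the lower bound in (iii), take $q_0=\rho$ and $\kappa=k$ in (4), and let $y\to\sqrt{1+\rho/k}-1\le\rho-1$. For the upper bound, use (i) with $m=\lfloor k/\rho\rfloor$, for which $\lceil mq\rceil\le k$. ∎

### B. Proof of Theorem 3

Let $K$ be the cone of vectors $z\in\mathbb R^N$ such that, for all $I\subseteq\mathcal B$ and $J\subseteq\mathcal S$,

$$q(I)\ge q(J)\Rightarrow z(I)\ge z(J),\qquad q(I)\le q(J)\Rightarrow z(I)\le z(J).$$

It contains $q$. Comparing singletons with the empty set shows that it lies in the nonnegative orthant.

An extreme ray of $K$ is determined by $N-1$ independent equations $z(I)=z(J)$. After the seller columns are negated, these equations have a zero-one matrix. By Cramer's rule, the ray has an integer generator whose entries are, up to sign, zero-one determinants of order $N-1$. By Hadamard's bound, such determinants have absolute value at most

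$$N^{N/2}/2^{N-1}=2(N/4)^{N/2}.\tag{5}$$

By Carathéodory's theorem, $q=\sum_r\delta_rz^r$ with $\delta_r>0$ and at most $N$ such generators $z^r$. For each $r$, give participant $v$ exactly $z_v^r$ packets of size $\delta_r$. This granulation satisfies the stated bounds.

Fix $w$ and an optimal vertex $x$ of the polytope of plans. The support of $x$ is a forest, and each component has at most one participant whose capacity constraint is slack. Otherwise, $x$ could be perturbed in both directions along a cycle, or along a path between two slack participants. Root each component at its slack participant, or arbitrarily if it has none.

Consider the subtree consisting of $v$ and its descendants. Let $F_v(z)$ be the sum of $z$ over its members on the side of $v$, minus the sum over its members on the other side. Then

$$z_v=F_v(z)+\sum_{u\text{ child of }v}F_u(z).\tag{6}$$

By induction from the leaves, $F_v(q)$ is the energy traded between $v$ and its parent, or the slack of $v$ if $v$ is a root. Thus $F_v(q)\ge0$. By the definition of $K$, each $F_v(z^r)$ is a nonnegative integer.

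For every $r$ and every non-root $v$, match $F_v(z^r)$ packets of size $\delta_r$ between $v$ and its parent. By (6), each participant has enough packets. The energy traded on this edge is $\sum_r\delta_rF_v(z^r)=F_v(q)$. The matching therefore realizes $x$, and $A(w)=W(w)$. ∎

### C. Proof of Theorem 4

Constants in $O(\cdot)$ depend only on $\rho$. In Lemmas 2 and 3, we consider a possibly random granulation with at most $k$ packets per participant, such that $\mathbb EA(w)\ge(1-\varepsilon)W(w)$ for all zero-one $w$. For a parameter $y>0$, define

$$\phi(a):=\min\{a,y\},\qquad\psi_v:=\mathbb E\sum_{a}\phi(a),$$

where the sum runs over the sizes of the packets of $v$.

**Lemma 2 (Two tests).**

(i) For $I\subseteq\mathcal B$ and $J\subseteq\mathcal S$,

$$|\psi(I)-\psi(J)|\le|q(I)-q(J)|+\varepsilon q(I).$$

(ii) Suppose that the market contains a buyer $b_0$ of quantity $1$, $n$ buyers of quantity $1+y$, $n$ sellers of quantity $1$, and a seller $u_0$ of quantity $1+ny$. Then

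$$\psi_{u_0}-\psi_{b_0}\ge ny-\varepsilon(n+1+ny).\qquad\square$$

*Proof.* We derive inequalities that are linear in $A(w)$ and $\psi$ for a fixed granulation. They then also hold in expectation.

(i) Let $w$ be the indicator of $I\times J$, so that $W(w)=\min\{q(I),q(J)\}$. Take an optimal matching between the packets of $I$ and those of $J$. A packet of $I$ of size $a$ that is matched to size $b$ satisfies $\phi(a)-\phi(b)\le a-\min\{a,b\}$. An unmatched one satisfies $\phi(a)\le a$. Summing gives

$$\psi(I)-\psi(J)\le q(I)-A(w).$$

The same holds with $I$ and $J$ exchanged, and the claim follows.

(ii) Call the $n$ buyers $b_1,\dots,b_n$. Give each of them surplus $1$ with its own unit seller. Give $u_0$ surplus $1$ with each of $b_0,\dots,b_n$, and set all other surpluses to zero. Then $W(w)=n+1+ny$.

In an optimal matching, let $P_i$ be the sum of $\phi$ over the packets of $u_0$ that are matched to $b_i$. For $i\ge1$, buyer $b_i$ generates welfare at most $1+P_i$, since its demand is $1+y$ and $\phi$ is subadditive. By the argument in (i), $b_0$ generates at most $1-\psi_{b_0}+P_0$. Hence $A(w)\le n+1+\psi_{u_0}-\psi_{b_0}$, which proves the claim. ∎

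Both lower-bound markets share a common part. Let $2\le n\le k$ be an integer and let $y$ satisfy $|2ky/\rho-1|\le1/n$. Let $e_0:=ny$ and a further parameter $e_*$ lie in $(0,\rho-1]$. The *frame* consists of the following $O(n)$ participants:

- $\lceil\rho n\rceil$ buyers and $\lceil\rho n\rceil$ sellers of quantity $1$, called *fillers*, including a distinguished buyer $b_0$;
- $n$ sellers of quantity $\rho$;
- $n$ buyers of quantity $1+y$ and $n$ buyers of quantity $1+e_*$;
- sellers $u_0$ and $u_*$ of quantities $1+e_0$ and $1+e_*$.

In a market that contains the frame and satisfies Assumption 1, call $q_v-1$ the *excess* of $v$, and put $X_v:=\psi_v-\psi_{b_0}$. Lemma 2(i) has two consequences.

**(P1)** If a quantity occurs on both sides of the market, the values $X_v$ of all participants with that quantity agree up to $O(\varepsilon)$. In particular, $X_v=O(\varepsilon)$ for fillers.

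**(P2)** Suppose that $I\subseteq\mathcal B$ and $J\subseteq\mathcal S$ contain no fillers, have at most $s\le n$ members each, and have equal total excess. Then $X(I)=X(J)+O(s\varepsilon)$. To see this, add fillers to the smaller set until the cardinalities, and hence the total quantities, are equal.

**Lemma 3 (From proportionality to loss).** In such a market, suppose that $\varepsilon\le\rho/k$ and that, for some $E\ge1$,

$$X_{u_0}=\frac{e_0}{e_*}X_{u_*}+O(E\varepsilon).\tag{7}$$

Then

$$\varepsilon\ge\frac\rho{4k}\Big(1-O\Big(\frac{E+1/e_*}{n}\Big)\Big).\qquad\square$$

*Proof.* Note that $n\varepsilon=O(1)$ and $0\le\psi_{b_0}\le1$. A seller of quantity $\rho$ has at most $k$ packets, so its value of $\psi$ is at most $ky=\rho/2+O(1/n)$. Compare these $n$ sellers with $\lfloor\rho n\rfloor$ filler buyers. Lemma 2(i) and (P1) give

$$\psi_{b_0}\le\tfrac12+O(1/n).$$

Next, compare the $n$ buyers of quantity $1+e_*$ with $\lfloor n(1+e_*)\rfloor$ filler sellers. This gives $\psi_{u_*}=(1+e_*)\psi_{b_0}+O(1/n)$, and hence $X_{u_*}\le e_*/2+O(1/n)$.

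Since $\varepsilon=O(y)=O(e_0/n)$, equation (7) yields

$$X_{u_0}\le e_0\Big(\frac12+O\Big(\frac{E+1/e_*}n\Big)\Big).$$

On the other hand, Lemma 2(ii) gives $X_{u_0}\ge e_0-\varepsilon(n+\rho)$. Combining the two bounds with $e_0/(n+\rho)=(1+O(1/n))\rho/(2k)$ proves the lemma. ∎

The following result is used only for part (iii).

**Lemma 4 ([11, Thm. 5.2]).** For every positive integer $M$, there is a nonsingular zero-one matrix $D$ of order at most $R(M)+O(R(M)^{0.525})$ such that $|\det D|=M$, $D^{-1}\mathbf 1\ge0$, and some entry of $D^{-1}\mathbf 1$ equals $1/M$. □

*Proof of Theorem 4(i).* The derivative of $\frac t2\log\frac t4$ is $\frac12\log\frac t4+\frac12$. Decreasing $t$ from $R$ to $R-3$ therefore divides $(t/4)^{t/2}$ by a factor of order $R^{3/2}$. For large $k$, it follows that $2N(N/4)^{N/2}\le k$ for all $N\le R-3$, and Theorem 3 applies. ∎

For (ii) and (iii), Lemma 1 and Theorem 1 give, for every $N$,

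$$\ell_\rho(N,k)\le\gamma(\lfloor k/\rho\rfloor)=(1+O(1/k))\frac{\rho}{4k}.$$

Since $\ell_\rho(N,k)$ is nondecreasing in $N$, it remains to build a small market that forces (7). We may assume that $\varepsilon\le\rho/k$, as otherwise the lower bound already holds.

*Proof of Theorem 4(ii).*

*Step 1: Parameters.* Put $\Lambda=\log k$. Let $\lambda$ be the largest power of two not exceeding $\Lambda/(\log\Lambda)^3$, and set

$$s=4\lambda=2^d,\qquad n=\Big\lceil\frac{\Lambda}{(\log\Lambda)^2}\Big\rceil,\qquad y=\frac\rho{2k},\qquad e_l=\lambda^l\,ny.$$

Let $T$ be the largest integer with $e_T\le(\rho-1)/2$, and put $e_*=e_T$. For large $k$, we have $\lambda\ge2$, $s\le n$, $1/e_*=O(\lambda)$ and $1\le T\le\Lambda/\log\lambda$.

*Step 2: The market.* Start with the frame. Add a seller $u_l$ of excess $e_l$ for each $0<l<T$, and let $u_T=u_*$. Write $X_l$ for $X_{u_l}$.

Partition $\{0,\dots,T-1\}$ into $\lceil T/(s-1)\rceil$ blocks of size at most $s-1$. In each block $\beta$, assign distinct nonzero vectors $c_l\in\mathbb F_2^d$ to the indices. For $a\in\mathbb F_2^d$, put $\beta_a=\{l\in\beta:a\cdot c_l=1\}$. Each index lies in $2\lambda$ of these sets, and any two indices lie together in $\lambda$ of them. Hence, for any real vector $\xi$ and any $l\in\beta$,

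$$\sum_a\xi(\beta_a)=2\lambda\,\xi(\beta),\qquad\sum_{a:\,l\in\beta_a}\xi(\beta_a)=\lambda\xi_l+\lambda\,\xi(\beta).\tag{8}$$

For each block, add

- one buyer of excess $e(\beta_a)$ for every $a\in\mathbb F_2^d$;
- two sellers and one buyer of excess $\lambda e(\beta)$.

These excesses are at most $2\lambda e_{T-1}=2e_T\le\rho-1$, so Assumption 1 holds. The number of participants is

$$O(n)+T+\Big\lceil\frac T{s-1}\Big\rceil(s+3)\le(2+o(1))\frac{\Lambda}{\log\Lambda}=(1+o(1))R.$$

*Step 3: Proportionality.* Fix a block $\beta$. Let $Y_a$ be the value of $X$ at its buyer indexed by $a$. Let $V$ be the value of $X$ at one of its two added sellers. By (P1), the other has value $V+O(\varepsilon)$. In each of the following comparisons, the total excesses agree, by construction and by (8) with $\xi=e$. Therefore (P2) gives

$$Y_a=\sum_{l\in\beta_a}X_l+O(s\varepsilon),\tag{9}$$

$$\sum_aY_a=2V+O(s\varepsilon),\tag{10}$$

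$$\sum_{a:\,l\in\beta_a}Y_a=X_{l+1}+V+O(s\varepsilon)\qquad(l\in\beta).\tag{11}$$

Substitute (9) into (10), and use (8) with $\xi_l=X_l$. This gives $V=\lambda\sum_{l\in\beta}X_l+O(s^2\varepsilon)$. Substituting (9) into (11) then gives

$$X_{l+1}=\lambda X_l+O(s^2\varepsilon).$$

This holds for every $0\le l<T$. Hence

$$X_0-\lambda^{-T}X_T=\sum_{l=0}^{T-1}\lambda^{-l-1}(\lambda X_l-X_{l+1})=O(\lambda\varepsilon),$$

which is (7) with $E=\lambda$. Since $\lambda/n=O(1/\log\Lambda)$, Lemma 3 gives $\varepsilon\ge(1-o(1))\rho/(4k)$. ∎

*Proof of Theorem 4(iii).*

*Step 1: Parameters.* Put $n=\lceil\sqrt R\rceil$, $e_*=(\rho-1)/2$ and $\sigma=1+e_*$. For a constant $C_1$ chosen below, set

$$T=\lceil C_1R^{0.525}\log R\rceil,\qquad M=\Big\lfloor\frac{2ke_*}{\rho n2^T}\Big\rfloor,\qquad e_0=\frac{e_*}{2^TM},\qquad y=\frac{e_0}n.$$

For large $k$, we have $n\le M\le k$, and so $|2ky/\rho-1|\le1/n$.

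Let $D$ be the matrix of Lemma 4, let $h$ be its order, and let $z=D^{-1}\mathbf 1$, with $z_i=1/M$. Every column of $D$ contains a one, so $0\le z_j\le1$ for all $j$. By Cramer's rule and (5), the entries of $D^{-1}$ have absolute value at most

$$G:=\frac{2(h/4)^{h/2}}{M}\le\exp\big(O(R^{0.525}\log R)\big).$$

Here we used $M=(R(M)/4)^{R(M)/2}$, the bound on $h$, and $R(M)\le R$. The implied constant does not depend on $C_1$, so we can choose $C_1$ such that $2^T\ge h^2G$.

*Step 2: The market.* By Hoeffding's inequality and a union bound, there are signs $\chi_j\in\{\pm1\}$ with $\|D\chi\|_\infty=O(\sqrt{h\log h})$. Negating all of them if necessary, we may assume that $\chi_i=-1$. Add to the frame

- for each $j$, a participant $v_j$ of quantity $\sigma+\chi_je_*z_j$, who is a seller if $\chi_j=1$ and a buyer otherwise;
- $\|D\chi\|_\infty+1$ buyers and as many sellers, all of quantity $\sigma$;
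- for each level $0\le l\le T$, two sellers and one buyer of excess $2^le_0$.

All quantities lie in $[1,\rho]$. The number of participants is at most $R+O(R^{0.525}\log R)$.

*Step 3: Proportionality.* Put $Z_j=\chi_j(\psi_{v_j}-\psi_{u_*})$. For a row $a$ of $D$, take the participants $v_j$ with $D_{aj}=1$, one filler seller, and one buyer of quantity $\sigma$. Add participants of quantity $\sigma$ until the two sides have equal cardinality. Since $(Dz)_a=1$ and $\sigma=1+e_*$, their total quantities are then equal. Lemma 2(i) and (P1) give

$$(DZ)_a=X_{u_*}+O(h\varepsilon).$$

Multiplying by $D^{-1}$, we obtain $Z_i=X_{u_*}/M+O(h^2G\varepsilon)$.

Let $X_l$ now denote the value of $X$ at the buyer of level $l$. Compare $v_i$ and the buyer of level $T$ with $u_*$ and a filler seller. Both pairs have total quantity $\sigma+1$, so $X_T=Z_i+O(\varepsilon)$. By (P1) and (P2), we also have $X_{u_0}=X_0+O(\varepsilon)$ and $X_{l+1}=2X_l+O(\varepsilon)$ for $0\le l<T$. Telescoping as before gives

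$$X_{u_0}=2^{-T}X_T+O(\varepsilon)=\frac{X_{u_*}}{2^TM}+O(\varepsilon).$$

This is (7) with $E=1$. Lemma 3 yields $\varepsilon\ge(1-O(R^{-1/2}))\rho/(4k)$. ∎
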